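# A SHARP FACTOR-TWO BARRIER FOR CERTIFYING DISTANCE TO PRODUCT DISTRIBUTIONS

Claude

*Autonomous unpublished manuscript*

## Nearly Linear Scoring Lower Bounds via Vertex Covers and Decodable PCPs

## ABSTRACT

Structural replacement certification needs a lower confidence bound on $\Delta(R)$, the normalized Hamming Wasserstein distance from an aggregate posterior $R$ on $G$ blocks to the product family. The existing codebook bound has a scoring error independent of $G$, but we show that it can vanish while $\Delta(R)$ is constant. We determine the largest fraction of $\Delta(R)$ that dimension-free scoring can guarantee, among certificates that freeze their witnesses and are valid for every scoring law. With boundedly many categories per block, fixed confidence, and witnesses chosen from the true law, $O(\varepsilon^{-2})$ rows certify $\Delta(R)/2-\varepsilon$, and $O(G\varepsilon^{-2}\log(1/\varepsilon))$ rows certify $\Delta(R)-\varepsilon$. Our main result is a worst-case converse. For every fixed $\gamma\in(0,1/2)$ and all large $G$, there is a binary reference, with $\Delta(R)$ bounded away from zero, on which certifying more than $(1/2+\gamma)\Delta(R)$ requires $G/\operatorname{polylog}G$ rows, whatever witnesses are used. The proof encodes hypergraph vertex cover in transport to the product family and applies quasi-linear decodable PCPs. It uses no complexity assumption.

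**Keywords:** structural replacement certification; independence model; Wasserstein distance; sample complexity; decodable PCP

## 1 INTRODUCTION

Averaging product posteriors over observations gives a reference $R$ whose blocks may be dependent. Anonymous (2027), hereafter the source paper, certifies that a mixture $P$ fits $R$ better than every product. It compares an upper endpoint $U$ for $W(R,P)$ with a lower endpoint $L$ for the best product error $\Delta(R)$. The lower endpoint uses frozen codebooks. Its statistical radii do not depend on the number of blocks $G$, but it has an approximation loss that more scoring data cannot remove.

We ask whether any other certificate can remove this loss and keep dimension-free scoring. For a single product, one frozen transport potential does so. For the whole family, it is impossible. We prove three results.

**Attainable lower endpoints.** Every codebook bound can be zero on a reference at constant distance from the family. For boundedly many categories and witnesses chosen from the true law, half of $\Delta(R)$ can always be certified with dimension-free scoring, and all of it with $O(G)$ rows, up to any fixed additive error.

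**The factor-two barrier.** On some binary references at constant distance, any fixed fraction above one half requires $G/\operatorname{polylog}G$ rows. Thus the constant $1/2$ is optimal, and the linear row count is optimal up to logarithmic factors.

**A lower bound for replacement.** The barrier also affects tests that do not use endpoints. We construct a two-component candidate with constant true improvement and an exact coupling bound whose certification requires $G/\operatorname{polylog}G$ rows.

## 2 Related Work

### 2.1 Distance to the Product Family

Çelik et al. (2021) study the geometry of Wasserstein distance to independence models. The source paper supplies our access model, the codebook bound, and a factor-two comparison between $\Delta(R)$ and the distance to the product of marginals. Our two attainable endpoints follow from that comparison, duality, and standard concentration. The main contribution is the converse. Tightness of the comparison would rule out only one certificate, whereas Theorem 2 covers all of them.

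### 2.2 Verification and Model Falsification

A frozen witness corresponds to a proof string in the distribution testers of Chiesa and Gur (2018). In that model, Du et al. (2026) verify the opposite claim, that a distribution is a product, with soundness in total variation. Müller et al. (2025) show that distribution-free lower bounds on the risk of a model class become trivial when the class is sufficiently rich. Goldwasser et al. (2021) and Mutreja and Shafer (2023) prove lower bounds for verifying near-optimality in hypothesis classes of large VC dimension.

Here the family and the loss are prescribed. Counting parameters does not give the answer, because the codebook certificate already optimizes over all products with dimension-free error. We know of no earlier dimension-dependent lower bound for certifying $\Delta(R)$ with unrestricted witnesses.

### 2.3 Codes and Proof Systems

Briët et al. (2019) relate failures of uniform convergence to locally decodable codes, which suggested our use of codes. Fischer and Fortnow (2006) use probabilistically checkable proofs (PCPs) to obtain unconditional testing lower bounds. Decodable PCPs originate with Moshkovitz and Raz (2010) and Dinur and Harsha (2013); we use the construction of Gur et al. (2025) as a black box. Converting two-query tests into covering problems, and decoding a small cover by choosing random labels, follows Lund and Yannakakis (1994) and Trevisan (2001). Representing a Poisson sample by independent bits is standard; see Canonne et al. (2017).

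## 3 Problem Definition and Certification Objective

### 3.1 Reference and Metric

There are $G$ blocks, each with at most $K$ categories. An observation $O\sim\mu$ gives a product posterior $Q_O$, and the reference is $R_\mu=\mathbb E Q_O$. A scoring row reveals all probabilities of $Q_O$. From $n$ independent rows we form $\widehat R_n=n^{-1}\sum_iQ_{O_i}$.

Let $W$ be the Wasserstein-1 distance for the Hamming metric divided by $G$. Let $\mathcal F$ be the product family and $\Delta(R)=\min_{Q\in\mathcal F}W(R,Q)$. The unnormalized versions are written $\overline W$ and $\overline\Delta$.

Between products, $W$ equals $\kappa(Q,V)=G^{-1}\sum_g\mathrm{TV}(q_g,v_g)$. The product of marginals satisfies
$$\Delta(R)\le W(R,\mathrm{Prod}(R))\le2\Delta(R).\tag{1}$$
These are Eqs. (3) and (7) of the source paper. A *potential for $V$* is a 1-Lipschitz function $f$ with $\mathbb E_Vf=0$. By duality, $W(R,V)$ is the maximum of $\mathbb E_Rf$ over such potentials.

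### 3.2 Valid Endpoints

A possibly randomized function $L$ of the scoring rows is **$\delta$-valid** if
$$\Pr\nolimits_\mu\{L\le\Delta(R_\mu)\}\ge1-\delta\qquad\text{for every law }\mu\text{ of product posteriors}.\tag{2}$$
The source paper's endpoint satisfies (2) for each frozen choice of groups, codebooks, and assignments.

We allow $L$ to be designed with complete knowledge of the law on which its power is measured. This models unlimited fitting data and computation. Condition (2) says that wrong witnesses may cost power but not validity.

## 4 Attainable Lower Endpoints

### 4.1 Complete Loss under Local Compression

For each group $B$, the source paper chooses $C_B$ product centers $U_{Bz}$ and an assignment $A_B(O)$. With $\kappa_B$ normalized by $|B|$, it sets
$$e_B=\mathbb E\kappa_B(Q_O^B,U_{B,A_B}),\qquad D_B=\inf_{u\text{ product}}\mathbb E\kappa_B(U_{B,A_B},u),\qquad \tau_B=\sqrt{\frac{\log C_B}{2|B|}}.$$
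Its population bound is $\ell=[\sum_B\alpha_B(D_B-e_B-\tau_B)]_+$, with cover weights $\alpha_B\ge0$.

**Proposition 1 (A reference missed by every codebook).** Let $G$ be even. Let $X$ consist of $G/2$ independent $\mathrm{Bern}(1/100)$ bits, each written twice, and let the posterior be the point mass $\delta_X$. Then $\Delta(R)>1/250$, but $\ell=0$ for all groups, weights, codebooks, and assignments. The source paper's two-center sharpening also gives zero.

The proof is given in Appendix A.2.

### 4.2 Half-Distance and Full-Distance Endpoints

Put $r_n=\sqrt{\log(1/\delta)/(2n)}$. Freeze a product $V$ and a potential $f$ for $V$, and define
$$L_{\rm half}=\tfrac12\big[\mathbb E_{\widehat R_n}f-\kappa(\mathrm{Prod}(\widehat R_n),V)\big]-r_n.$$
For an integer $s\ge1$, let $\mathcal F_s$ contain the products whose block probabilities are multiples of $1/s$. Freeze a potential $f_V$ for each $V\in\mathcal F_s$, and define
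$$L_{\rm full}=\min_{V\in\mathcal F_s}\mathbb E_{\widehat R_n}f_V-K/s-r_n.$$

**Theorem 1 (Attainable endpoints).** Both endpoints are $\delta$-valid for all frozen witnesses. For every $\mu$, there are witnesses such that each of the following holds with probability at least $1-\delta$ under $\mu$:
$$L_{\rm half}\ge\tfrac12\Delta(R_\mu)-\tfrac14\sqrt{K/n}-2r_n,\tag{3}$$
$$L_{\rm full}\ge\Delta(R_\mu)-\frac Ks-2\sqrt{\frac{KG\log(s+1)+\log(1/\delta)}{2n}}.\tag{4}$$

The proof is given in Appendix A.3.

## 5 The Factor-Two Barrier

### 5.1 Main Lower Bound

**Theorem 2 (More than half requires nearly linear scoring).** For every $\gamma\in(0,1/2)$ there are constants $\Delta_0,c>0$ such that the following holds for all sufficiently large $G$. There are an integer $M\ge G/\log^cG$ and distributions $R$ and $(R_m)_{m\in\mathbb F_2^M}$ on $\{0,1\}^G$, all with the same single-block marginals, satisfying
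$$\Delta(R)\ge\Delta_0,\qquad \Delta(R_m)\le(\tfrac12+\gamma)\Delta(R)\quad\text{for all }m,\tag{5}$$
$$\mathrm{TV}\Big(R^{\otimes n},\,2^{-M}\sum_mR_m^{\otimes n}\Big)\le2^{n-M}\quad\text{for all }n.\tag{6}$$
Consequently, on $n$ rows $\delta_X$ with $X\sim R$, every $\delta$-valid endpoint obeys
$$\boxed{\Pr\{L>(\tfrac12+\gamma)\Delta(R)\}\le\delta+2^{n-M}.}\tag{7}$$

The proof is given in Appendix D.1, which also extends (7) to posteriors with full support. It combines the next two lemmas.

### 5.2 Vertex Covers as Transport Costs

A *$(k,d)$-hypergraph* has edges of size between $2$ and $k$ and degrees at most $d$. A *cover* is a vertex set meeting every edge, and $\mathrm{vc}(H)$ is the least size of a cover.

**Lemma 1 (Transport realization).** For all integers $k,d\ge2$ and all $\varepsilon>0$, there are an integer $\lambda\ge1$, a finite set $\Omega$, and $p\in(0,1)$ with the following property. To every $(k,d)$-hypergraph $H$ on any finite set $\mathcal V$ one can assign a distribution $R_H$ on $\{0,1\}^{\mathcal V\times\Omega}$, with all marginals $\mathrm{Bern}(p)$, such that:

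(i) Let $V_S$ be the product that is zero on $S\times\Omega$ and $\mathrm{Bern}(p)$ elsewhere. If $S\cup S'$ covers $H$, then
$$\overline W(R_H,V_S)\le\lambda(|S|+2|S'|).$$

(ii) For any two such hypergraphs $H_0,H_1$ on $\mathcal V$ and every product $Q$,
$$\tfrac12\big[\overline W(R_{H_0},Q)+\overline W(R_{H_1},Q)\big]\ge\lambda\big(\mathrm{vc}(H_0\cup H_1)-\varepsilon|\mathcal V|\big).$$

The proof is given in Appendix B. Each vertex carries about $\lambda$ random points. Each edge imposes equations on these points that independent points almost never satisfy, so transport to a product must delete the points on nearly a full cover. If the product is already empty at a deleted vertex, that vertex costs $\lambda$. If the points must be replaced, it costs $2\lambda$. This is the origin of the factor two.

### 5.3 Covers That Encode Parities

**Lemma 2 (Parity cover systems).** For every $\zeta\in(0,1/100)$ there are constants $k,d,B$ and $c\ge1$ such that the following holds for every sufficiently large finite set $\mathcal V$. Put $M=\lfloor|\mathcal V|/\log^c|\mathcal V|\rfloor$. There are an integer $T\ge|\mathcal V|/B$, sets $S_m\subseteq\mathcal V$ of size $T$ for $m\in\mathbb F_2^M$, and $(k,d)$-hypergraphs $H_{u,a}$ on $\mathcal V$ for $u\in\mathbb F_2^M\setminus\{0\}$ and $a\in\mathbb F_2$, such that:

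(i) If $\langle u,m\rangle=a$, then $S_m\cup S'$ covers $H_{u,a}$ for some $S'$ with $|S'|\le\zeta T$.

(ii) For every $u\ne0$, $\ \mathrm{vc}(H_{u,0}\cup H_{u,1})\ge(2-28\zeta)T$.

The proof is given in Appendix C. The set $S_m$ spells out a codeword for $m$, and $S'$ spells out a proof that $\langle u,m\rangle=a$.

The reference $R$ mixes the distributions for all equations $(u,a)$. The alternative $R_m$ mixes only those satisfied by $m$, so the single product $V_{S_m}$ serves all of its components. Noticeably fewer than $M$ random equations are almost always linearly independent, and then they cannot reveal whether a hidden solution exists.

## 6 Consequences for Structural Replacement Certification

Fix a candidate $P$. A replacement test has *level $\delta$* if it certifies with probability at most $\delta$ under every $\mu$ with $W(R_\mu,P)\ge\Delta(R_\mu)$. Let $\mathcal T\ge W(R_\mu,P)$ denote the source paper's direct transport: the least expected $\kappa$-cost of assigning posteriors to the components of $P$ with their prescribed weights.

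**Corollary 1 (Scoring cost of replacement).** There are constants $\eta_0,c>0$ and, for infinitely many $G$, a law $\mu$ of binary point-mass posteriors and a two-component candidate $P$ with
$$\mathcal T=W(R_\mu,P)\le\Delta(R_\mu)-\eta_0,$$
such that:

(i) Every level-$\delta$ test using $n\le G/\log^cG$ rows certifies under $\mu$ with probability at most $\delta+1/G$.

(ii) Some level-$\delta$ test of the form $U<L_{\rm full}$, with $U$ the direct-transport endpoint, certifies under $\mu$ with probability at least $1-\delta$ from $O(G+\log(1/\delta))$ rows.

The proof is given in Appendix D.2. Direct transport has no slack on these instances, so the obstruction lies in the comparison with the whole product family.

## 7 Discussion

Theorem 2 concerns specially constructed references, and its constants deteriorate rapidly as $\gamma\to0$. It does not describe trained models. On well-clustered posteriors, the codebook bound can exceed $\Delta(R)/2$, and it can be combined with $L_{\rm half}$ by a union bound.

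Theorem 1 counts scoring rows only. We do not claim that its witnesses can be learned or evaluated efficiently. If a procedure learns witnesses and is valid only when fitting and scoring share a law, Theorem 2 applies with $n$ equal to the total number of rows. The polylogarithmic gap comes from the length of the decodable PCP, and we do not close it.

## 8 Conclusion

For boundedly many categories and unrestricted frozen witnesses, dimension-free scoring can guarantee half of the distance to the product family and no larger fraction. In the worst case, exceeding one half costs as many rows as certifying the whole distance to fixed accuracy, up to logarithmic factors.

## A Probability Tools and Proofs for the Attainable Endpoints

### A.1 Maxima and Mixtures

Suppose $\log\mathbb Ee^{tJ_z}\le t^2/(8b)$ for all $t>0$ and $z\in[N]$. Then
$$\mathbb E\max_zJ_z\le\inf_{t>0}\Big(\frac{\log N}{t}+\frac t{8b}\Big)=\sqrt{\frac{\log N}{2b}}.\tag{A1}$$

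For arbitrary distributions $F_1,\dots,F_N$ on $G$ blocks and any product $Q$, this implies
$$\overline W\Big(\frac1N\sum_zF_z,\,Q\Big)\ge\frac1N\sum_z\overline W(F_z,Q)-\sqrt{\frac{G\log N}2}.\tag{A2}$$
Indeed, take potentials $f_z$ for $Q$ with $\mathbb E_{F_z}f_z=W(F_z,Q)$. Their maximum $f$ is 1-Lipschitz, and $\mathbb E_{F_z}f\ge W(F_z,Q)$. Bounded differences gives $\log\mathbb E_Qe^{tf_z}\le t^2/(8G)$, so (A1) bounds $\mathbb E_Qf$. Duality then gives (A2). The source paper uses the same maximal inequality in its Lemma 1.

### A.2 Proof of Proposition 1

Let $p=1/100$, and let $Z_j$ be the underlying bits. The number of unequal pairs divided by $G$ is 1-Lipschitz. Its mean is $0$ under $R$ and $p(1-p)$ under $\mathrm{Prod}(R)$. By (1), $\Delta(R)\ge p(1-p)/2>1/250$.

Fix a group of size $b$ and put $\phi_z(x)=\kappa_B(U_{Bz},\delta_{x_B})$. This function is affine in $x$, with coefficients of absolute value at most $1/b$. Let $X'$ be an independent copy of $X$. Using $u=\delta_{X'_B}$ in the definition of $D_B$ and averaging gives
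$$D_B-e_B\le\mathbb E\max_zJ_z,\qquad J_z=\mathbb E\phi_z(X')-\phi_z(X)=\sum_jc_{zj}(Z_j-p).$$
Here $|c_{zj}|\le2/b$ and $\sum_j|c_{zj}|\le1$, so $\sum_jc_{zj}^2\le2/b$. The Kearns–Saul inequality (see Berend and Kontorovich, 2013) gives, for all real $t$,
$$\log\mathbb Ee^{t(Z_j-p)}\le\frac{(1-2p)t^2}{4\log((1-p)/p)}\le\frac{t^2}{16}.$$
Thus (A1) applies, and $D_B-e_B\le\tau_B$ for every group.

For two centers, the source paper replaces $\tau_B$ by a constant $\rho_b\ge1/(2\sqrt{2b})$ (its Eq. (19) and Appendix A.2). In that case $\mathbb E\max(J_1,J_2)=\frac12\mathbb E|J_1-J_2|\le\sqrt{2p/b}\le\rho_b$. ∎

### A.3 Proof of Theorem 1

Write $R=R_\mu$.

**Half-distance endpoint.** Put $\widehat\kappa=\kappa(\mathrm{Prod}(\widehat R_n),V)$. The triangle inequality, (1), and convexity of TV give
$$\mathbb E_Rf\le W(R,V)\le2\Delta(R)+\kappa(\mathrm{Prod}(R),V)\le2\Delta(R)+\mathbb E\widehat\kappa.$$
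Hence $L_{\rm half}+r_n$ has mean at most $\Delta(R)$. Replacing one row changes it by at most $1/n$, so bounded differences proves validity.

For (3), take $V=\mathrm{Prod}(R)$ and an optimal $f$, so that $\mathbb E_Rf\ge\Delta(R)$. The empirical mean of the probability of category $j$ in block $g$ has variance at most $v_g(j)/n$. By Cauchy–Schwarz, $\mathbb E\widehat\kappa\le\frac12\sqrt{K/n}$. The lower-tail bounded-differences inequality gives (3).

**Full-distance endpoint.** Round an optimal product for $R$ to some $V^*\in\mathcal F_s$ within distance $K/s$. Then $\mathbb E_Rf_{V^*}\le\Delta(R)+K/s$. Each potential has range of length at most one, so Hoeffding's inequality for $f_{V^*}$ proves validity.

For (4), take all potentials optimal for $R$, so that $\mathbb E_Rf_V\ge\Delta(R)$ for every $V$. Apply Hoeffding's inequality and a union bound over $|\mathcal F_s|\le(s+1)^{KG}$ potentials. ∎

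## B Proof of the Transport Realization (Lemma 1)

Choose positive integers $\lambda,A,F$, in this order, so that
$$\frac4{\sqrt\lambda}\le\frac\varepsilon2,\qquad F\ge\max\{2,\lambda^2\},\qquad \beta:=\frac{3k\lambda^2}A+\frac{(\lambda A)^k}F\le\frac\varepsilon{4d}.$$
Let $\Omega=\mathbb Z_F^{[d]\times[\lambda]^k}$ and $p=1-e^{-\lambda/|\Omega|}$, so that $p|\Omega|\le\lambda$. We identify a binary state with a family $(X_v)_{v\in\mathcal V}$ of subsets of $\Omega$.

**Step 1: Construction.** Number the edges at each vertex $v$ by distinct indices $\iota(v,e)\in[d]$. Order the vertices of each edge $e$, and regard $[\lambda]^e$ as a subset of $[\lambda]^k$ by padding with ones. Take independent uniform points $\xi_{v,j}\in\Omega$, for $v\in\mathcal V$ and $j\ge1$, and condition on the equations
$$\sum_{v\in e}\xi_{v,j_v}\big(\iota(v,e),\mathbf j\big)=0\qquad\text{for all }e\in H,\ \mathbf j=(j_v)_{v\in e}\in[\lambda]^e.\tag{B1}$$

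Each scalar entry occurs in at most one equation. Any proper subset of the entries of a uniform zero-sum tuple is independent and uniform. Therefore, on any vertex set containing no whole edge, all the points $\xi_{v,j}$ are independent and uniform. This applies in particular to a single vertex.

Take independent $N_v\sim\mathrm{Poisson}(\lambda)$, and let $R_H$ be the law of the sets
$$X_v=\{\xi_{v,j}:j\le N_v\}.$$
By Poisson splitting, the bits over any vertex set containing no edge are independent $\mathrm{Bern}(p)$ variables.

**Step 2: Upper bound.** If $C=S\cup S'$ is a cover, erasing $X_v$ for all $v\in C$ gives a sample of $V_C$, at expected cost at most $\lambda|C|$. Also $\overline W(V_C,V_S)\le\lambda|S'|$. This proves (i).

**Step 3: Cost at one vertex.** Let $(X,Y)$ be any coupling of $R_H$ with a product $Q$, extended to include $\xi$ and $(N_v)$. Write $q_{v\omega}=\Pr(\omega\in Y_v)$, and define
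$$y_v=\frac1\lambda\sum_\omega q_{v\omega},\qquad s_v=[1-y_v]_+,\qquad X'_v=\{\xi_{v,j}:j\le\lambda\},$$
$$C=\{v:\ y_v>3\ \text{ or }\ X'_v\cap Y_v=\varnothing\}.$$
We claim that
$$\mathbb E|X_v\triangle Y_v|\ge\lambda\big[s_v+2(1-s_v)\Pr(v\in C)\big]-4\sqrt\lambda.\tag{B2}$$

If $y_v>3$, the left side is at least $\mathbb E|Y_v|-\mathbb E|X_v|\ge2\lambda$, which suffices.

Otherwise, put $E_v=(\lambda-|X'_v|)+\big||Y_v|-\lambda y_v\big|$. The expected number of coincident pairs among the first $\lambda$ points is at most $\lambda^2/|\Omega|\le1$. Since $Q$ is a product, $\mathrm{Var}|Y_v|\le3\lambda$. Thus $\mathbb EE_v\le1+\sqrt{3\lambda}$.

Comparing sizes always gives $|X'_v\triangle Y_v|\ge\lambda s_v-E_v$. When $v\in C$, the two sets are disjoint, so
$$|X'_v\triangle Y_v|\ge\lambda(1+y_v)-E_v\ge\lambda(2-s_v)-E_v.$$
Finally, $\mathbb E|X_v\triangle X'_v|\le\mathbb E|N_v-\lambda|\le\sqrt\lambda$. These bounds give (B2).

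**Step 4: The random set $C$ meets almost every edge.** Fix an edge $e$. We show that $\Pr(C\cap e=\varnothing)\le\beta$. We may assume $y_v\le3$ for all $v\in e$.

Call $\omega$ *heavy at $v$* if $q_{v\omega}>A/|\Omega|$, and *light* otherwise. At most $3\lambda|\Omega|/A$ points are heavy at $v$. Each $\xi_{v,j}$ is uniform, so the probability that some $X'_v$ with $v\in e$ contains a heavy point is at most $3k\lambda^2/A$.

Suppose this does not occur and $C\cap e=\varnothing$. For each $v\in e$, choose $j_v\le\lambda$ with $\xi_{v,j_v}\in Y_v$. Then $Y$ contains a tuple of light points, one at each vertex of $e$, satisfying the equation indexed by $(e,\mathbf j)$ in (B1).

The existence of such a tuple for some $\mathbf j$ is an event about $Y$ alone. There are $\lambda^{|e|}$ equations, and each has $|\Omega|^{|e|}/F$ solutions. By independence, a given light tuple lies in $Y$ with probability at most $(A/|\Omega|)^{|e|}$. The event therefore has probability at most $(\lambda A)^k/F$, which proves the bound.

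**Step 5: Two hypergraphs.** Take optimal couplings of $R_{H_0}$ and $R_{H_1}$ with the same $Q$, realized independently. Let $C_0,C_1$ be the resulting sets. The numbers $s_v\in[0,1]$ depend only on $Q$, and
$$s_v+(1-s_v)\big[\Pr(v\in C_0)+\Pr(v\in C_1)\big]\ge\Pr(v\in C_0\cup C_1).$$
By (B2), the average of the two transport costs is at least $\lambda\,\mathbb E|C_0\cup C_1|-\lambda\varepsilon|\mathcal V|/2$.

The two hypergraphs have at most $2d|\mathcal V|$ edges in total. Adding one vertex from each missed edge turns $C_0\cup C_1$ into a cover of their union. By Step 4,
$$\mathbb E|C_0\cup C_1|\ge\mathrm{vc}(H_0\cup H_1)-2d\beta|\mathcal V|\ge\mathrm{vc}(H_0\cup H_1)-\varepsilon|\mathcal V|/2.$$
This proves (ii). ∎

## C Construction of the Parity Cover Systems (Lemma 2)

### C.1 Cited Results

**Good codes (Spielman, 1996).** There is an absolute $\delta_0>0$ such that messages of $M$ bits have a binary code of length $O(M)$ and relative distance at least $\delta_0$, encoded by a circuit of size $O(M)$.

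**Decodable PCPs (Gur et al., 2025, Definition 1.3 and Theorem 1.6).** For every $\varepsilon_0>0$ there is an integer $\ell_0$ such that, for every finite alphabet $\Sigma$, there are a finite alphabet $\Gamma$ and an integer $c_0$ with the following property.

Let $\mathcal L\subseteq\Sigma^N$ be the set accepted by a circuit of size $s$ with arbitrary fan-in-two gates over $\Sigma$. There are a set $\Pi$ of at most $s\log^{c_0}s$ proof positions and, for each $t\in[N]$, a distribution of tests. A test consists of two distinct positions $z_1,z_2$ and a map $D:\Gamma^2\to\Sigma\cup\{\bot\}$. On a proof $\pi\in\Gamma^\Pi$, it outputs $D(\pi(z_1),\pi(z_2))$, where $\bot$ records rejection.

- *Completeness.* Every $y\in\mathcal L$ has a proof on which, for every $t$, the test for $t$ outputs $y_t$ with probability one.
- *Soundness.* Every proof has a list $\Lambda\subseteq\mathcal L$ of at most $\ell_0$ words such that, for uniform $t$, the output lies outside $\{\bot\}\cup\{y_t:y\in\Lambda\}$ with probability at most $\varepsilon_0$.

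We will use the fact that $\ell_0$ does not depend on $\Sigma$.

### C.2 Proof of Lemma 2

Set
$$h=\lceil8/\zeta^2\rceil,\qquad r=\lceil2h^2\log(1/\zeta)\rceil,\qquad \varepsilon_0=\zeta/r,\qquad \theta=\zeta/(r\ell_0)^2,$$
where $\ell_0$ is the list size for $\varepsilon_0$. All constants below depend only on $\zeta$.

**Step 1: A code with small agreement.** We amplify distance by grouping bits, in the manner of Alon et al. (1992). Choose $b$ with $(1-\delta_0)^b\le\theta/4$, and let $\Sigma=\{0,1\}^b$. Form $N_0=\lceil16M/\theta^2\rceil$ symbols, each reading $b$ independent random positions of a good codeword.

By Hoeffding's inequality, two fixed distinct messages agree on more than $\theta N_0/2$ symbols with probability at most $e^{-N_0\theta^2/8}\le e^{-2M}$. There are fewer than $4^M$ pairs, so some choice of positions works for all of them.

Prepend the $M$ message bits as $M$ symbols. This gives $E:\mathbb F_2^M\to\Sigma^N$, with $N=M+N_0=O(M)$, whose distinct codewords agree in at most $\theta N$ positions. For $u\ne0$, the language
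$$\mathcal L_{u,a}=\{E(m):\langle u,m\rangle=a\}$$
is nonempty. It has a circuit of size $O(M)$, which reads $m$, re-encodes it, compares, and checks the parity. Fix a decodable PCP for each of these languages, and put $c=c_0+1$.

**Step 2: Vertices.** Let $T$ be the largest multiple of $N$ with $2(|\Sigma|+|\Gamma|)T\le|\mathcal V|$. Both $N$ and the proof lengths are $O(|\mathcal V|/\log|\mathcal V|)$. For large $|\mathcal V|$, it follows that $T\ge|\mathcal V|/B$ with $B=4(|\Sigma|+|\Gamma|)$, and that $|\Pi|\le\zeta T/2$ for every $(u,a)$.

Take a set $I$ of $T$ *code cells*. Assign them positions $t(i)\in[N]$, using each position equally often. Take a separate set $J$ of $\lfloor\zeta T\rfloor$ *proof cells*. Define
$$\mathcal V_0=(I\times\Sigma)\sqcup(J\times\Gamma),\qquad S_m=\{(i,E(m)_{t(i)}):i\in I\}.$$
For $C\subseteq\mathcal V_0$, write $C_i\subseteq\Sigma$ and $C_j\subseteq\Gamma$ for its labels in a cell.

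**Step 3: Checks.** Fix $(u,a)$. For uniform $t$, let $w_z$ be the probability that a uniformly chosen one of the two queries is $z$. Choose disjoint sets $J_z\subseteq J$ with $|J_z|=1+\lfloor\zeta Tw_z/2\rfloor$. They fit because their total size is at most $|\Pi|+\zeta T/2\le\zeta T$.

A random $(u,a)$-*check* consists of a uniform $i\in I$, a test $(z_1,z_2,D)$ for $t(i)$, and independent uniform cells $j_1\in J_{z_1}$ and $j_2\in J_{z_2}$. A set $C$ *passes* if
$$D(\alpha_1,\alpha_2)\in C_i\quad\text{for some }\alpha_1\in C_{j_1},\ \alpha_2\in C_{j_2}.$$

If $\langle u,m\rangle=a$, let $\pi$ be the correct proof for $E(m)$, and put $S'=\{(j,\pi(z)):z\in\Pi,\ j\in J_z\}$. Then $|S'|\le\zeta T$, and $S_m\cup S'$ passes every check of positive probability.

**Step 4: Decoding a small set.** Suppose $|C|\le2T$ and $C$ passes a random $(u,a)$-check with probability at least $1-\zeta$. We claim that some list $\Lambda_a\subseteq\mathcal L_{u,a}$ of at most $r\ell_0$ words satisfies
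$$\#\{i\in I:\ y_{t(i)}\in C_i\text{ for some }y\in\Lambda_a\}\ge(1-6\zeta)T.\tag{C1}$$

For $j\in J_z$, we have $\Pr(j_1=j)+\Pr(j_2=j)=2w_z/|J_z|\le4/(\zeta T)$. Hence $\mathbb E(|C_{j_1}|+|C_{j_2}|)\le8/\zeta$. Call a check *good* if $C$ passes it and $|C_{j_1}|,|C_{j_2}|\le h$. By Markov's inequality, a check is good with probability at least $1-2\zeta$. By Markov's inequality again, with probability at least $1-4\zeta$ over $i$ and the test, the conditional probability of a good check is at least $1/2$.

Draw a random proof as follows. Independently for each $z$, choose a uniform $j\in J_z$ and then a uniform label from $C_j$, using a fixed label if $C_j$ is empty. For each cell $i$ and test of the kind just described, the output on this proof lies in $C_i$ with probability at least $1/(2h^2)$. Among $r$ independent such proofs, at least one succeeds with probability at least $1-e^{-r/(2h^2)}\ge1-\zeta$.

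By averaging, we can fix $r$ proofs such that, with probability at least $1-5\zeta$ over $i$ and the test, one of their outputs lies in $C_i$. Let $\Lambda_a$ be the union of their soundness lists. Since $t(i)$ is uniform, the probability that any output is a symbol of $\Sigma$ outside $\{y_{t(i)}:y\in\Lambda_a\}$ is at most $r\varepsilon_0=\zeta$. This proves (C1).

**Step 5: Opposite parities require two labels per cell.** Suppose $C$ passes both the $(u,0)$-checks and the $(u,1)$-checks with probability at least $1-\zeta$. We show that
$$|C|\ge(2-26\zeta)T.\tag{C2}$$
We may assume $|C|\le2T$, so Step 4 gives lists $\Lambda_0$ and $\Lambda_1$. They have no codeword in common. Hence a word of $\Lambda_0$ agrees with a word of $\Lambda_1$ at $t(i)$ for at most $(r\ell_0)^2\theta T=\zeta T$ cells $i$. By (C1), at least $(1-13\zeta)T$ cells contain two distinct labels of $C$, which gives (C2).

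**Step 6: From checks to hypergraphs.** For each $(u,a)$, sample $\lceil|\mathcal V_0|/\zeta\rceil$ independent checks. A fixed set with failure probability above $\zeta$ passes all of them with probability at most $e^{-|\mathcal V_0|}$. There are $2^{|\mathcal V_0|}$ sets. We can therefore fix a sample such that every set passing the whole sample passes a random check with probability at least $1-\zeta$.

A check is a monotone condition on the set $Z$ of vertices in its three cells, where $|Z|\le k_0=|\Sigma|+2|\Gamma|$. For every failing subset $Z'\subseteq Z$, create the edge $Z\setminus Z'$. By monotonicity, a set passes the check exactly when it meets all these edges. The edges are nonempty because $Z$ passes, by Step 3.

The resulting hypergraphs have $O(T)$ edges of size at most $k_0$. They satisfy (i), and (C2) bounds every cover of the union of an opposite pair.

For a sufficiently large constant $d$, each hypergraph has at most $\zeta T$ vertices of degree above $d$. Delete all edges through those vertices. Property (i) is preserved. The cover number of the union of a pair drops by at most $2\zeta T$, which gives (ii).

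Finally, replace $\mathcal V_0$ by $\mathcal V_0\times\{0,1\}$ and each edge $e$ by $e\times\{0,1\}$, placing $S_m$ and $S'$ in the first copy. Degrees and cover numbers are unchanged, and edge sizes now lie between $2$ and $k=2k_0$. Add isolated vertices to obtain $\mathcal V$. ∎

## D Proofs of the Scoring Lower Bounds

### D.1 Proof of Theorem 2

**Step 1: The distributions.** Choose $\zeta\in(0,1/100)$ with $(1+2\zeta)/(2-30\zeta)\le\frac12+\gamma$. Take $k,d,B$ from Lemma 2, and take $\lambda,\Omega$ from Lemma 1 with $\varepsilon=\zeta/B$. Apply Lemma 2 with $|\mathcal V|=\lfloor G/|\Omega|\rfloor$. For large $G$, and after increasing $c$ by one,
$$T\ge\frac G{2B|\Omega|},\qquad M\ge\frac G{\log^cG},\qquad M=o(G).$$

Let $F_{u,a}$ be $R_{H_{u,a}}$, padded with zeros to $G$ coordinates. Padding preserves both parts of Lemma 1. With $u$ uniform on $\mathbb F_2^M\setminus\{0\}$ and $a$ an independent fair bit, define
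$$R=\mathbb E_{u,a}F_{u,a},\qquad R_m=\mathbb E_uF_{u,\langle u,m\rangle}.$$
All these distributions have the same single-block marginals.

**Step 2: Distances to the family.** Convexity of transport and part (i) of the two lemmas give
$$\overline\Delta(R_m)\le\mathbb E_u\overline W(F_{u,\langle u,m\rangle},V_{S_m})\le(1+2\zeta)\lambda T.$$
For every product $Q$, part (ii) of the two lemmas gives $\mathbb E_{u,a}\overline W(F_{u,a},Q)\ge(2-29\zeta)\lambda T$. The mixture $R$ has fewer than $2^{M+1}$ components, so (A2) gives
$$\overline\Delta(R)\ge(2-29\zeta)\lambda T-\sqrt{G(M+1)}\ge(2-30\zeta)\lambda T$$
for large $G$. This proves (5), with $\Delta_0=\lambda/(2B|\Omega|)$.

**Step 3: Indistinguishability.** We may assume $n\le M$. Reveal the index $(u_i,a_i)$ of every sample. Given the indices, the samples have the same law in both experiments of (6). The $u_i$ also have the same law in both.

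If the $u_i$ are linearly independent and $m$ is uniform, then the bits $\langle u_i,m\rangle$ are independent and fair, exactly as the $a_i$ are under $R$. The total variation distance is therefore at most the probability of linear dependence, which is at most
$$\sum_{i=1}^n\frac{2^{i-1}-1}{2^M-1}\le2^{n-M}.$$
This proves (6).

**Step 4: Valid endpoints.** By (2) and (5), the event $L>(\frac12+\gamma)\Delta(R)$ has probability at most $\delta$ when the rows are $\delta_X$ with $X\sim R_m$. Averaging over $m$ and applying (6) gives (7). ∎

**Full-support posteriors.** Apply the theorem with $\gamma/2$. Replace each row $\delta_X$ by the product that flips every bit of $X$ with probability $\sigma=\gamma\Delta_0/4$. Every reference moves by at most $\sigma$ in $W$, so every value of $\Delta$ changes by at most $\sigma$. Thus (5) holds with $\gamma$ and $\Delta_0/2$. The new rows are functions of the old ones, so (7) follows as before.

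### D.2 Proof of Corollary 1

Apply Theorem 2 with $\gamma=1/4$ in a large dimension $G_1$. Put $D=\overline\Delta(R)\ge\Delta_0G_1$. Let $w$ be the expected number of ones, which is the same under $R$ and every $R_m$. Then $D\le\overline W(R,\delta_{\mathbf 0})=w\le G_1$.

Append $b=\lfloor2w-\frac32D\rfloor$ coordinates with law $F_b=\frac12(\delta_{\mathbf 0}+\delta_{\mathbf 1})$, so that $G=G_1+b\le3G_1$. Define
$$\widetilde R=R\otimes F_b,\qquad\widetilde R_m=R_m\otimes F_b,\qquad P=\delta_{\mathbf 0}\otimes F_b.$$
Let $\mu$ be the law of $\delta_X$ with $X\sim\widetilde R$. The posteriors and both candidate components are point masses, so direct transport equals Wasserstein distance.

Unnormalized transport is additive over independent sets of coordinates: projection gives one inequality and a product coupling gives the other. Hence $\overline\Delta$ is additive too, and $\overline W(\widetilde R,P)=\overline W(\widetilde R_m,P)=w$.

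For every product $Q$ on $b$ bits, $\overline W(\delta_{\mathbf 0},Q)+\overline W(\delta_{\mathbf 1},Q)=b$. By (A2) and convexity, $b/2-\sqrt b\le\overline\Delta(F_b)\le b/2$. Therefore, for large $G_1$,
$$\overline\Delta(\widetilde R_m)\le\tfrac34D+\tfrac b2\le w,\qquad \overline\Delta(\widetilde R)-w\ge\tfrac D4-\tfrac12-\sqrt{2G_1}\ge\frac{\Delta_0}{15}G.$$
Take $\eta_0=\Delta_0/15$.

A level-$\delta$ test certifies with probability at most $\delta$ under every $\widetilde R_m$. Appending the same independent coordinates preserves (6). After increasing $c$, the condition $n\le G/\log^cG$ implies $n\le M/2$ and $2^{n-M}\le1/G$. This proves (i).

For (ii), use $U=\widehat{\mathcal T}+\sqrt{\log(2/\delta)/(2n)}$, where $\widehat{\mathcal T}$ is empirical direct transport. By the source paper's Theorem 3, it is a valid upper endpoint with failure probability $\delta/2$. Use $L_{\rm full}$ with budget $\delta/2$ and $s=\lceil16/\eta_0\rceil$. The test $U<L_{\rm full}$ then has level $\delta$.

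Under $\mu$, we have $G\widehat{\mathcal T}=\widehat w+b|\widehat p-\frac12|$. Here $\widehat w$ is the mean number of ones in the first $G_1$ coordinates, and $\widehat p$ is the frequency of $\mathbf 1$ in the appended coordinates. Take $n$ to be a sufficiently large constant multiple of $G+\log(1/\delta)$. Hoeffding's inequality and (4) then give, together with probability at least $1-\delta$,
$$U\le W(\widetilde R,P)+\eta_0/3<\Delta(\widetilde R)-\eta_0/3\le L_{\rm full}.\qquad∎$$
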